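# A Short Proof of Relaxed Convergence for Learning in Changing Markovian Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper gives a short proof of the main theorem of Csáji and Monostori (2008), which bounds the asymptotic error of stochastic iterative algorithms with time-dependent contractions. First, the noise is cancelled by adding the tail of its series to the iterate. Then, the bound is read off from a single monotone sequence. The only outside result is the convergence of $L^2$-bounded martingales. The proof improves the radius $4\rho/(1-\beta)$ to $(1+\beta)\rho/(1-\beta)$, which is optimal. The original theorem was also claimed for infinite state spaces. We show that it is false there without further assumptions, and the same argument gives the necessary and sufficient ones. Finally, sharper bounds are deduced for $(\varepsilon,\delta)$-MDPs.

**Keywords:** reinforcement learning, changing environments, stochastic iterative algorithms, relaxed convergence, $(\varepsilon,\delta)$-MDPs

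## 1. Introduction

Many reinforcement learning methods solve a Markov decision process (MDP) by repeatedly moving a value function toward a noisy image of itself under a contraction. When the environment changes, the contraction changes with it, and the method takes the form

$$V_{t+1}(x)=(1-\gamma_t(x))V_t(x)+\gamma_t(x)\big((K_tV_t)(x)+W_t(x)\big). \tag{1}$$

Here $\gamma_t$ is the stepsize, $W_t$ is the noise, and $K_t$ is the contraction in force at time $t$. Since the fixed points of the $K_t$ may keep moving, the iterates need not converge.

Csáji and Monostori (2008, Theorem 20) bounded how far the iterates can stray. If the fixed points are asymptotically within $\rho$ of a function $V^*$, and the contraction factors are asymptotically at most $\beta<1$, then the iterates are asymptotically within $4\rho/(1-\beta)$ of $V^*$. Their convergence results for particular learning methods all rest on this theorem. Its proof relies on two earlier convergence theorems for stochastic iterations. We show that both can be dispensed with.

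Our contributions are the following:

1. For finite state spaces we prove the theorem directly, under its original assumptions and with $1+\beta$ in place of $4$ (Theorem 3). A two-state example shows that this constant is optimal.

2. We give counterexamples to the assertion, made after the original theorem, that it also covers infinite state spaces. We then characterize, on an arbitrary state space, the stepsizes and noises for which the conclusion holds (Theorem 4).

3. For Bellman updates in $(\varepsilon,\delta)$-MDPs with discount factor $\alpha$, we reduce the original error bound by a factor of $4/(1-\alpha)$ (Corollary 6).

## 2. Definitions and Preliminaries

This section fixes the notation and states the assumptions. Let $\mathcal X$ be a nonempty set, and let $\mathcal V$ be the space of bounded real functions on $\mathcal X$ with the supremum norm $\|\cdot\|$. Products, absolute values and inequalities of functions are understood pointwise. The iterates of (1) belong to $\mathcal V$. We write $\mathcal F_t$ for the $\sigma$-field generated by $V_0,\dots,V_t$, $W_0,\dots,W_{t-1}$ and $\gamma_0,\dots,\gamma_t$.

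**Definition 1** *A random sequence $V_t$ $\kappa$-approximates $V^*$ if $\limsup_{t\to\infty}\|V_t-V^*\|\le\kappa$ almost surely.*

The next three assumptions are those of Csáji and Monostori (2008), who write $\beta_0$ for our $\beta$.

**Assumption 1** *For some constant $C<\infty$ and all $x$ and $t$,*

$$\mathbb E[W_t(x)\mid\mathcal F_t]=0\qquad\text{and}\qquad\mathbb E[W_t^2(x)\mid\mathcal F_t]\le C.$$

**Assumption 2** *The stepsizes lie in $[0,1]$ and, for each $x$, almost surely*

$$\sum_{t}\gamma_t(x)=\infty\qquad\text{and}\qquad\sum_{t}\gamma_t^2(x)<\infty.$$

**Assumption 3** *Each $K_t:\mathcal V\to\mathcal V$ is a contraction with Lipschitz constant $\beta_t<1$ and fixed point $V_t^*$. Moreover, $\beta=\limsup_{t\to\infty}\beta_t<1$.*

For $t\ge s$, the weight that (1) leaves on $V_s$ at time $t$ is

$$\Pi_{s,t}=\prod_{k=s}^{t-1}(1-\gamma_k)\le\exp\Big(-\sum_{k=s}^{t-1}\gamma_k\Big). \tag{2}$$

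We use one result from probability theory, due to Doob (see Williams, 1991, Chapter 12).

**Theorem 2** *A real martingale $S_t$ with $\sup_t\mathbb E[S_t^2]<\infty$ converges almost surely to a finite limit.*

## 3. Earlier Approaches to Stochastic Iterative Algorithms

In this section we review the closest arguments and identify what we borrow from them.

Csáji and Monostori (2008) freeze the argument of $K_t$ at $V^*$ and control the resulting process with the Conditional Averaging Lemma of Szepesvári and Littman (1999). They return to (1) through a comparison theorem of Szita et al. (2002), quoted as their Theorem 9. That theorem depends in turn on a lemma about recursions with persistent perturbations.

Direct proofs are well known for the case of exact convergence (Tsitsiklis, 1994; Jaakkola et al., 1994; Bertsekas and Tsitsiklis, 1996). They also allow the variance to grow with the iterate, which accounts for part of their length. Under bounded variance, the most economical route we know introduces the averaged noise

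$$Z_0=0,\qquad Z_{t+1}=(1-\gamma_t)Z_t+\gamma_tW_t. \tag{3}$$

Versions of this decomposition are used by Wainwright (2019), Bravo and Cominetti (2022, Section 2.1) and Delattre and Fournier (2025, Proposition 11). It adapts to moving fixed points, so it is the natural benchmark for a simpler proof. It requires two recursions to be analyzed. One first proves $Z_t\to0$, which is a Robbins–Monro theorem and is itself the case $K_t=0$ of the desired result. One then bounds $V_t-Z_t$ and shows that the bound shrinks.

Our proof analyzes only one recursion. It replaces $Z_t$ by the tail of the series $\sum_t\gamma_tW_t$, which tends to zero simply because the series converges. No averaging lemma is therefore cited or proved. One monotone sequence then takes the place of both the boundedness argument and the usual induction over successively smaller boxes.

Both devices have precedents. Correcting an iterate by a sum of future noise terms is the idea of the perturbed state method (see Kushner and Yin, 2003). Closest to our use, Bravo and Cominetti (2022, proof of Theorem 2.8) add the tail of an absolutely convergent noise series to (3) and apply the Toeplitz lemma to obtain $Z_t\to0$. They then treat their main iteration by a separate theorem. The invariance of supremum norm balls under asynchronous averaging is central to Tsitsiklis (1994). The simplification here comes from applying the tail correction to (1) itself, where this invariance finishes the proof.

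## 4. Learning with Time-Dependent Operators

We now state the main theorem, examine its limits through examples, and apply it to changing MDPs. The proofs are given in the appendix.

### 4.1 Relaxed Convergence on Finite State Spaces

**Theorem 3** *Let $\mathcal X$ be finite, let Assumptions 1–3 hold, and let $V_t$ follow (1). For all $V_0,V^*\in\mathcal V$, the sequence $V_t$ $\kappa$-approximates $V^*$ with*

$$\kappa=\frac{(1+\beta)\rho}{1-\beta},\qquad\text{where}\qquad\rho=\limsup_{t\to\infty}\|V_t^*-V^*\|.$$

Since $1+\beta<4$, the original bound follows. The operators enter the proof only through the estimate

$$\|K_tV-V^*\|\le\beta_t\|V-V^*\|+c_t\quad(V\in\mathcal V),\qquad\limsup_{t\to\infty}c_t\le(1-\beta)\kappa. \tag{4}$$

Hence the conclusion holds for every $\kappa\ge0$ that admits such numbers $c_t\ge 0$. In particular, pseudo-contractions toward $V_t^*$ suffice. The operators may also be random, because (4) is used on one sample path at a time.

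#### 4.1.1 An Extremal Example

Fix $\beta\in[0,1)$ and $\rho>0$. Let $\mathcal X=\{0,1\}$, $V^*=0$ and $W_t=0$. At time $t$, give the state $i=t\bmod2$ the stepsize $1/(t+1)$ and the other state the stepsize zero. Define

$$V_t^*(i)=\rho,\qquad V_t^*(1-i)=-\rho,\qquad(K_tV)(x)=(1+\beta)V_t^*(x)+\beta V(1-x).$$

Then $K_t$ is a $\beta$-contraction with fixed point $V_t^*$, and Assumptions 1–3 hold. Start from the constant function $\kappa=(1+\beta)\rho/(1-\beta)$. The updated state has the target $(1+\beta)\rho+\beta\kappa=\kappa$, so $V_t\equiv\kappa$ for all $t$. Thus the radius in Theorem 3 is attained.

#### 4.1.2 Two Counterexamples on an Infinite State Space

Let $\mathcal X=\{0,1,2,\dots\}$, $K_t=0$, $V^*=0$ and $V_0\equiv1$. Here $\rho=0$, so the original theorem would give $\|V_t\|\to0$.

First, take $W_t=0$ and $\gamma_t(x)=1/(t+x+2)$. Assumptions 1–3 hold, but

$$V_t(x)=\frac{x+1}{t+x+1},\qquad\text{so}\qquad\|V_t\|=1\quad\text{for all }t.$$

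A common stepsize does not repair the statement. Take $\gamma_t(x)=1/(t+1)$, and let the $W_t(x)$ be independent fair signs. The assumptions hold again, and for $t\ge1$ the value $V_t(x)$ is the mean of $W_0(x),\dots,W_{t-1}(x)$. Almost surely, for each $t$ there is a state at which all these signs are positive. Again $\|V_t\|=1$ for all $t$.

### 4.2 Relaxed Convergence on Arbitrary State Spaces

In the first counterexample the initial value is not forgotten uniformly. In the second the noise is not averaged out uniformly. The following statement about individual sample paths shows that these are the only obstructions.

**Theorem 4** *Let $\mathcal X$ be arbitrary. Fix functions $\gamma_t:\mathcal X\to[0,1]$ and $W_t$ with $\gamma_tW_t\in\mathcal V$, and define $\Pi_{s,t}$ and $Z_t$ by (2) and (3). The following are equivalent.*

*(a) As $t\to\infty$, $\|Z_t\|\to0$ and $\|\Pi_{s,t}\|\to0$ for every $s$.*

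*(b) For all operators satisfying Assumption 3 and all $V_0,V^*\in\mathcal V$, iteration (1) satisfies $\limsup_t\|V_t-V^*\|\le(1+\beta)\rho/(1-\beta)$.*

*(c) Statement (b) holds with the radius $4\rho/(1-\beta)$.*

Consequently, Theorem 3 extends to any state space on which (a) holds almost surely. The original argument tacitly needs both parts of (a). Its comparison theorem requires the products to vanish uniformly, and its averaging lemma is applied state by state although convergence is needed in norm. The counterexamples show that neither kind of uniformity follows from Assumptions 1–2.

### 4.3 Application to $(\varepsilon,\delta)$-MDPs

A finite MDP with transition function $p$, cost function $g$ and discount factor $\alpha\in[0,1)$ has the Bellman operator

$$(TJ)(x)=\min_a\Big[g(x,a)+\alpha\sum_yp(y\mid x,a)J(y)\Big].$$

This is an $\alpha$-contraction, and its fixed point is the optimal value function $J^*$. The next notion is due to Csáji and Monostori (2008).

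**Definition 5** *A sequence of MDPs that differ from a base MDP only in their transition functions $p_t$ and cost functions $g_t$ is an $(\varepsilon,\delta)$-MDP if*

$$\limsup_{t\to\infty}\|p_t-p\|_1\le\varepsilon\qquad\text{and}\qquad\limsup_{t\to\infty}\|g_t-g\|\le\delta,$$

*where $\|p_t-p\|_1=\max_{x,a}\sum_y|p_t(y\mid x,a)-p(y\mid x,a)|$.*

Let $T_t$ and $J_t^*$ be the Bellman operator and the optimal value function at time $t$, and put

$$d=\frac{\delta}{1-\alpha}+\frac{\varepsilon\alpha\|g\|}{(1-\alpha)^2}.$$

**Corollary 6** *Consider (1) in a finite $(\varepsilon,\delta)$-MDP under Assumptions 1–3. If each $K_t$ has fixed point $J_t^*$, then $V_t$ $\kappa$-approximates $J^*$ with $\kappa=(1+\beta)d/(1-\beta)$. If $K_t=T_t$, one may take $\kappa=d$.*

The first statement strengthens Corollary 21 of Csáji and Monostori (2008). The second improves their radius $4d/(1-\alpha)$ for asynchronous value iteration.

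## 5. Conclusion

Relaxed convergence follows from one change of variable and one monotone sequence, with martingale convergence as the only outside result. The argument gives the optimal radius and identifies the uniformity needed on infinite state spaces. The extremal example lets the environment change in step with the update schedule. A natural further question is how much smaller the radius becomes when the two are independent.

## Appendix A. Proofs

This appendix restates and proves Theorems 3 and 4 and Corollary 6.

**Theorem 3** *Let $\mathcal X$ be finite, let Assumptions 1–3 hold, and let $V_t$ follow (1). For all $V_0,V^*\in\mathcal V$, the sequence $V_t$ $\kappa$-approximates $V^*$ with $\kappa=(1+\beta)\rho/(1-\beta)$, where $\rho=\limsup_t\|V_t^*-V^*\|$.*

**Proof** We may assume $\rho<\infty$. Since $\|K_tV-V^*\|\le\beta_t\|V-V_t^*\|+\|V_t^*-V^*\|$, estimate (4) holds with $c_t=(1+\beta_t)\|V_t^*-V^*\|$.

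*Step 1: cancelling the noise.* Fix $x$ and $n\in\mathbb N$, and let $I_k$ be the indicator of the $\mathcal F_k$-measurable event $\sum_{j\le k}\gamma_j^2(x)\le n$. The martingale $\sum_{k<t}I_k\gamma_k(x)W_k(x)$ has second moments at most $Cn$, so it converges almost surely by Theorem 2. By Assumption 2, almost surely there is an $n$ for which every $I_k$ equals one. Hence $\sum_k\gamma_k(x)W_k(x)$ converges almost surely.

Fix a sample path on which this series converges and $\sum_k\gamma_k(x)=\infty$ for every $x$. Put

$$r_t=\sum_{k\ge t}\gamma_kW_k,\qquad U_t=V_t-V^*+r_t,\qquad Y_t=K_tV_t-V^*+r_t.$$

As $\mathcal X$ is finite, $\|r_t\|\to0$ and, by (2), $\|\Pi_{s,t}\|\to0$ for every $s$. Because $\gamma_tW_t+r_{t+1}=r_t$, relations (1) and (4) give

$$U_{t+1}=(1-\gamma_t)U_t+\gamma_tY_t,\qquad\|Y_t\|\le\beta_t\|U_t\|+c_t+2\|r_t\|. \tag{5}$$

*Step 2: a monotone sequence.* Fix $R>\kappa$ and let $M_t=\max\{R,\|U_t\|\}$. By (4) and (5),

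$$\limsup_{t\to\infty}\frac{\|Y_t\|}{M_t}\le\beta+\frac{(1-\beta)\kappa}{R}<1. \tag{6}$$

For large $t$, therefore, $U_{t+1}(x)$ is a convex combination of two numbers in $[-M_t,M_t]$. So $M_t$ is eventually nonincreasing and has a finite limit $M\ge R>0$.

Now (6) gives a number $b\in[0,M)$ and a time $s$ such that $\|Y_t\|\le b$ for all $t\ge s$. For these $t$ we have $|U_{t+1}|-b\le(1-\gamma_t)(|U_t|-b)$, and iterating yields

$$\|U_t\|\le b+\|\Pi_{s,t}\|\,\|U_s\|.$$

Thus, for large $t$, we have $\|U_t\|<M\le\max\{R,\|U_t\|\}$, which forces $\|U_t\|<R$. Since $\|r_t\|\to0$ and $R>\kappa$ was arbitrary, $\limsup_t\|V_t-V^*\|\le\kappa$. ■

**Theorem 4** *For arbitrary $\mathcal X$ and fixed $\gamma_t:\mathcal X\to[0,1]$ and $W_t$ with $\gamma_tW_t\in\mathcal V$, the following are equivalent: (a) $\|Z_t\|\to0$ and $\|\Pi_{s,t}\|\to0$ for every $s$; (b) $\limsup_t\|V_t-V^*\|\le(1+\beta)\rho/(1-\beta)$ for all operators satisfying Assumption 3 and all $V_0,V^*\in\mathcal V$; (c) the same holds with the radius $4\rho/(1-\beta)$.*

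**Proof** Assume (a). As before, we may take $\rho<\infty$, and (4) holds. Put

$$r_t=-Z_t,\qquad U_t=V_t-V^*+r_t,\qquad Y_t=K_tV_t-V^*.$$

Subtracting (3) from (1) and using (4) gives (5). Step 2 above uses only (4), (5), $\|r_t\|\to0$ and $\|\Pi_{s,t}\|\to0$, so it proves (b). Clearly (b) implies (c).

Assume (c), and take $V^*=0$. With $K_t=0$ and $V_0=0$ we have $\rho=0$ and $V_t=Z_t$, so $\|Z_t\|\to0$. Next fix $s$ and take $V_0\equiv1$, with $K_tV\equiv1$ for $t<s$ and $K_t=0$ for $t\ge s$. Again $\rho=0$, and now $V_t=Z_t+\Pi_{s,t}$ for $t\ge s$. Hence $\|\Pi_{s,t}\|\to0$. ■

**Corollary 6** *Consider (1) in a finite $(\varepsilon,\delta)$-MDP under Assumptions 1–3. If each $K_t$ has fixed point $J_t^*$, then $V_t$ $\kappa$-approximates $J^*$ with $\kappa=(1+\beta)d/(1-\beta)$. If $K_t=T_t$, one may take $\kappa=d$.*

**Proof** From $J^*=TJ^*$ we get $\|J^*\|\le\|g\|/(1-\alpha)$. The minima of two functions differ by at most their supremum distance, so

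$$c_t:=\|T_tJ^*-TJ^*\|\le\|g_t-g\|+\alpha\|p_t-p\|_1\|J^*\|.$$

It follows that $\limsup_tc_t\le(1-\alpha)d$ and

$$\|T_tV-J^*\|\le\alpha\|V-J^*\|+c_t\qquad(V\in\mathcal V).$$

This is (4) for $K_t=T_t$, with $\beta_t=\alpha$ and $\kappa=d$. Steps 1 and 2 therefore prove the second statement. Taking $V=J_t^*$ in the last display gives $\limsup_t\|J_t^*-J^*\|\le d$, and the first statement follows from Theorem 3. ■

## References

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. arXiv:2208.04193, 2022.

B. Cs. Csáji and L. Monostori. Value function based reinforcement learning in changing Markovian environments. *Journal of Machine Learning Research*, 9:1679–1709, 2008.

S. Delattre and N. Fournier. Markov decision processes: On the convergence of the Monte-Carlo first visit algorithm. arXiv:2501.08800, 2025.

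T. Jaakkola, M. I. Jordan, and S. P. Singh. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation*, 6(6):1185–1201, 1994.

H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2nd edition, 2003.

Cs. Szepesvári and M. L. Littman. A unified analysis of value-function-based reinforcement learning algorithms. *Neural Computation*, 11(8):2017–2060, 1999.

I. Szita, B. Takács, and A. Lőrincz. ε-MDPs: Learning in varying environments. *Journal of Machine Learning Research*, 3:145–174, 2002.

J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
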